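\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sfc}{\mathsf c}
\newcommand{\sfm}{\mathsf m}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\title[The cost of overlap synchronisation]
{The cost of overlap synchronisation in multipartite random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a number of coupled random energy models with continuous hierarchies and a
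non-degenerate $C^2$ covariance, we compute the free energy at every temperature and the
ground state energy up to $o(N^{1/3})$. The term of order $N^{1/3}$ is governed by a
multi-parameter Brownian field held above a wall. Once two parts have frozen continuously
over a common range of temperatures, this correction is strictly larger than the Airy
correction of the best hierarchical model, so the Bolthausen--Kistler reduction to a GREM
does not extend to this order. If moreover the optimal chain lies on a smooth curve, the
overlaps synchronise at the exact mean square rate $N^{-2/3}$, on average over any small
interval of couplings.

\vspace{0.3cm}
\noindent{\bf MSC:} 82B44, 60G70, 60G15, 60J80.
\end{abstract}

\pagestyle{plain}
\maketitle

\section{Introduction}

The overlaps of the different parts of a multipartite spin glass tend to move together, as
monotone functions of a single random variable. This synchronisation, established by
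Panchenko \cite{Pan}, is a basic tool for computing the free energy, also in non-convex
models \cite{CIM}. Genovese and Tantari \cite{GT} exhibited it in coupled generalised random
energy models (GREMs), a setting which goes back to \cite{FPV}. Their argument rests on the
work of Bolthausen and Kistler \cite{BK1,BK2}. When the number of levels is fixed, the
coupled model has the free energy of an ordinary GREM, obtained by merging the levels of all
the parts into one optimal chain. Under an irreducibility condition it also has the limiting
Gibbs measure of that GREM.

Here we ask how accurate this picture is when the hierarchies are continuous, as they are
under full replica symmetry breaking. We find that the optimal chain has a thickness of
$N^{2/3}$ levels. The parts do not merge on that scale, and this changes the first correction
to the free energy.

The model is the following. Fix $M\geq1$ and $\alpha=(\alpha_1,\dots,\alpha_M)$ with
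$\alpha_\kappa>0$ and $\sum_\kappa\alpha_\kappa=1$. A configuration is
$\sigma=(\sigma_1,\dots,\sigma_M)$ with $\sigma_\kappa\in\{\pm1\}^{N_\kappa}$,
$N_\kappa:=\lfloor\alpha_\kappa N\rfloor$. A \emph{level} is a vector
$\tau\in\prod_\kappa\{0,\dots,N_\kappa\}$, and the \emph{node} $\sigma|\tau$ consists of the
first $\tau_\kappa$ spins of each part. Order, $\wedge$, $\vee$ and rounding of vectors are
coordinatewise, and $|\tau|:=\sum_\kappa\tau_\kappa$. Let $\nu$ be a finite measure on the box
$[0,\alpha]$, with distribution function $\xi(q):=\nu([0,q])$, and put
$v_\ell:=N\nu\{q:\lceil Nq\rceil=\ell\}$. Given independent standard Gaussians
$J^\ell_{\sigma|\ell}$ we set
\begin{equation}\label{eq:H}
X_\tau(\sigma):=\sum_{\ell\leq\tau}\sqrt{v_\ell}\,J^\ell_{\sigma|\ell},\qquad
H_N:=-X_{(N_1,\dots,N_M)},\qquad Z_N(\beta):=\sum_\sigma e^{-\beta H_N(\sigma)}.
\end{equation}
The overlap $q_\kappa(\sigma,\sigma')$ is the length of the common prefix of $\sigma_\kappa$
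and $\sigma'_\kappa$, divided by $N$. Thus $\E[H_N(\sigma)H_N(\sigma')]=N\xi(q_1,\dots,q_M)$.
We assume throughout:
\begin{enumerate}
\item[(H)] $\xi\in C^2([0,\alpha])$, $\xi(0)=0$ and $\partial_\kappa\xi>0$ for all $\kappa$.
For $\kappa\neq\kappa'$, the derivative $\partial_\kappa\partial_{\kappa'}\xi$ is either
everywhere positive (the two parts are \emph{coupled}) or identically zero.
\end{enumerate}
No convexity or concavity is required. The Hamiltonian of \cite{GT} with one level per spin
corresponds to
$\xi(q)=\sum_\kappa\int_0^{q_\kappa}f_\kappa+
\sum_{\kappa<\kappa'}\int_0^{q_\kappa}\!\int_0^{q_{\kappa'}}f_{\kappa\kappa'}$,
and $M=1$ is the continuous random energy model of \cite{BoKu}.

For $\theta>0$ let $z(\theta):=2\log2/\theta^2$ and let $\Gamma(\theta)$ be the largest
maximiser of $\xi(q)-z(\theta)|q|$ on $[0,\alpha]$. The non-decreasing path $\Gamma$ is the
\emph{optimal chain}: the levels below $N\Gamma(\theta)$ are those frozen at inverse
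temperature $\theta$. The leading order is given by the GREM formulas
\[
\cE(\beta):=2\log2\int_{(0,\beta]}\frac{d|\Gamma(\theta)|}{\theta},\qquad
A(\beta):=\beta\cE(\beta)+(1-|\Gamma(\beta)|)\log2
+\frac{\beta^2}2\big(\xi(\alpha)-\xi(\Gamma(\beta))\big).
\]
To describe the next order, take independent standard Brownian motions $B_\kappa$ and numbers
$a_\kappa\geq0$, $b_{\kappa\kappa'}=b_{\kappa'\kappa}\geq0$. With $\one=(1,\dots,1)$, define
for $s\in[0,\infty)^M$
\begin{equation}\label{eq:U}
U(s):=\sum_\kappa\sqrt{a_\kappa}\,B_\kappa(s_\kappa)
+\sum_{\kappa<\kappa'}b_{\kappa\kappa'}(s_\kappa-s_{\kappa'})^2,\qquad
\cR_T:=\int_0^T\Big(U(t\one)-\min_{[0,T]^M}U\Big)dt,
\end{equation}
\begin{equation}\label{eq:lambda}
\lambda(a,b):=-\lim_{T\to\infty}\frac1T\log\E\,e^{-\cR_T}.
\end{equation}
The area is measured on the diagonal, but the minimum is taken over the whole cube. For $M=1$
one has $\lambda=\sfc\,a^{1/3}$, where $-2^{1/3}\sfc=-2.338\ldots$ is the first zero of the
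Airy function. For almost every $\theta$ we put
\[
a_\kappa(\theta):=z(\theta)\dot\Gamma_\kappa(\theta),\qquad
b_{\kappa\kappa'}(\theta):=\frac\theta4\,
\partial_\kappa\partial_{\kappa'}\xi(\Gamma(\theta))\,
\dot\Gamma_\kappa(\theta)\dot\Gamma_{\kappa'}(\theta),
\]
and finally
\[
w(\beta):=\int_0^\beta\lambda\big(a(\theta),b(\theta)\big)\frac{d\theta}\theta .
\]
Our main result reads as follows.

\begin{theorem}\label{TH1}
Assume {\rm(H)}. For every $\beta>0$, as $N\to\infty$,
\[
\frac{\log Z_N(\beta)-NA(\beta)}{N^{1/3}}\longrightarrow-\beta w(\beta),\qquad
\frac{\max_\sigma(-H_N(\sigma))-N\cE(\infty)}{N^{1/3}}\longrightarrow-w(\infty)
\qquad\text{in }L^1.
\]
\end{theorem}

This correction cannot be obtained from the hierarchical approximations of the model. Given a
chain of levels $\cC=\{0=\tau^0\leq\dots\leq\tau^K=(N_1,\dots,N_M)\}$, move each variance
$v_\ell$ to the first element of $\cC$ above $\ell$. The result is the GREM along $\cC$, whose
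partition function we call $Z_N^\cC$.

\begin{theorem}\label{TH2}
Assume {\rm(H)}. With the minimum taken over all chains of levels,
\[
\lim_{N\to\infty}\frac{\min_\cC\E\log Z^\cC_N(\beta)-\E\log Z_N(\beta)}{N^{1/3}}
=\beta\int_0^\beta\Big(\lambda\big(a(\theta),b(\theta)\big)-\sfc\,|a(\theta)|^{1/3}\Big)
\frac{d\theta}\theta .
\]
The limit is strictly positive if and only if at least two of the $\dot\Gamma_\kappa(\theta)$
are positive for a set of $\theta<\beta$ of positive measure.
\end{theorem}

In \cite{GT} synchronisation is obtained by differentiating the leading order of the free
energy with respect to the couplings. The same idea, applied to the next order, gives its
rate. Let $M\geq2$ and suppose that $\Gamma$ lies on a curve
$\{\varphi_1(q_1)=\dots=\varphi_M(q_M)\}$, with $\varphi_\kappa\in C^2([0,\alpha_\kappa])$,
$\varphi_\kappa(0)=0$ and $\varphi_\kappa'>0$. This holds with $\varphi_\kappa(x)=x$ whenever
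the model is symmetric in the parts. We measure the lack of synchronisation by
\[
\psi(q):=\sum_{\kappa<\kappa'}
\big(\varphi_\kappa(q_\kappa)-\varphi_{\kappa'}(q_{\kappa'})\big)^2 .
\]
For $\gamma$ in some interval $[0,\gamma_0]$ the covariance $\xi-\gamma\psi$ satisfies (H). It
has stronger couplings and the same optimal chain. Let $w_\gamma$ be its function $w$, and let
$\langle\cdot\rangle_\gamma$ be its two-replica Gibbs average at inverse temperature $\beta$.

\begin{theorem}\label{TH3}
Under these assumptions, for all $0\leq\gamma_1<\gamma_2\leq\gamma_0$,
\[
\lim_{N\to\infty}N^{2/3}\int_{\gamma_1}^{\gamma_2}
\E\big\langle\psi(q_1,\dots,q_M)\big\rangle_\gamma\,d\gamma
=\frac2\beta\big(w_{\gamma_1}(\beta)-w_{\gamma_2}(\beta)\big).
\]
The limit is finite, and it is strictly positive unless $\dot\Gamma=0$ almost everywhere on
$(0,\beta)$.
\end{theorem}

We do not know how to remove the average over $\gamma$. Nor do we have a closed form for
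$\lambda$ when $b\neq0$; its main properties are collected in Proposition~\ref{prop:lambda}.

For a single tree, the order $N^{1/3}$ in the ground state was found by Fang and Zeitouni
\cite{FZ}, and the Airy constant by Maillard and Zeitouni \cite{MZ} and by Mallein \cite{Mal}.
We borrow from these works the time-dependent tilt and the role of the area. The second moment
method over a partially ordered set of overlaps comes from \cite{BK1}; see also \cite{KS}. As
far as we know, earlier results on non-hierarchical GREMs concern a fixed number of levels.
For other spin glasses, the link between overlap locking and finite-size corrections is studied
in the physics paper \cite{FPR}, and synchronisation in enriched models in \cite{EK}.

\section{More on the Model}

We begin with an example. Let $M=2$, $\alpha_1=\alpha_2=1/2$ and
\[
\xi(q_1,q_2)=f(q_1)+f(q_2)-\gamma(q_1-q_2)^2,\qquad f(0)=0,\quad f''<0,\quad f'>\gamma\geq0 .
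\]
The chain runs along the diagonal, with $f'(\Gamma_\kappa(\theta))=z(\theta)$ in the interior.
Neither the chain nor $A(\beta)$ depends on $\gamma$. On the other hand $a_1=a_2$ and
$b_{12}/a_1=\gamma/|f''|$. Brownian scaling gives $\lambda(\mu^3a,\mu^3b)=\mu\lambda(a,b)$,
whence
\[
w(\infty)=(32\log2)^{-1/6}\int_0^{1/2}\frac{|f''(x)|^{2/3}}{f'(x)^{1/6}}\,
\Lambda\Big(\frac\gamma{|f''(x)|}\Big)dx,\qquad\Lambda(b):=\lambda((1,1),b).
\]
We shall see that $\Lambda$ decreases strictly from $2\sfc$ to $2^{1/3}\sfc$. The first value
belongs to two independent trees. The second belongs to the single merged tree, and no finite
coupling attains it.

The mechanism is the following. In a configuration of high energy, every partial energy
$X_\tau$ must stay below the maximum available at level $\tau$. A GREM imposes this only along
its chain. At distance $d$ from the optimal chain the constraint has a slack of order $d^2/N$,
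while the fluctuations are of order $\sqrt d$. So the constraint is felt up to
$d\approx N^{2/3}$, which is also the scale on which the Airy correction is produced.

\subsection{The optimal chain}

For $0<x\leq\alpha_\kappa$ let
$\vartheta_\kappa(x):=\inf\{\theta:\Gamma_\kappa(\theta)\geq x\}$, and put
\begin{equation}\label{eq:xik}
\xi_\kappa(x):=\int_0^xz(\vartheta_\kappa(y))\,dy
=\int_0^\infty\big(x\wedge\Gamma_\kappa(\theta)\big)|\dot z(\theta)|\,d\theta,\qquad
\Delta(q):=\sum_\kappa\xi_\kappa(q_\kappa)-\xi(q).
\end{equation}
Parts (i) and (ii) of the next lemma are versions of standard facts on supermodular functions
\cite{Top,Fuj}.

\begin{lemma}\label{lem:chain}
\begin{enumerate}[\rm(i)]
\item $\Gamma$ is well defined, non-decreasing and right-continuous. It equals $0$ for small
$\theta$ and $\alpha$ for large $\theta$.
\item $\Delta\geq0$, and $\Delta(\Gamma(\theta))=0$ for every $\theta$.
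\item $\Gamma$ is $C^1$ on an open set $\cO\subset(0,\infty)$ of full measure. On each
interval contained in $\cO$, every $\Gamma_\kappa$ is either constant, or satisfies
$\dot\Gamma_\kappa>0$ and $\partial_\kappa\xi(\Gamma)=z$. In the latter case we call the part
$\kappa$ \emph{active}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $F_\theta(q):=\xi(q)-z(\theta)|q|$. Since $\xi$ is a distribution function,
\begin{equation}\label{eq:super}
F_\theta(p\vee q)-F_\theta(q)\geq F_\theta(p)-F_\theta(p\wedge q).
\end{equation}
So the maximisers form a compact set closed under $\vee$, which has a largest element.
Moreover $p\leq\Gamma(\theta)$ whenever $F_\theta(p)\geq F_\theta(p\wedge\Gamma(\theta))$. For
$\theta'<\theta$ the point $p=\Gamma(\theta')$ maximises $F_\theta$ on $[0,p]$, and
monotonicity follows. The right limit of $\Gamma$ at $\theta$ maximises $F_\theta$, which
gives right-continuity. The last claim holds because $\partial_\kappa\xi$ is bounded above and
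below by positive constants.

(ii) Fix $q$. The convex function $z\mapsto\max_{p\leq q}(\xi(p)-z|p|)$ equals $\xi(q)$ at
$z=0$ and vanishes for large $z$. Its derivative is almost everywhere $-|p|$, with $p$ a
maximiser. At $z=z(\theta)$ we have $p\leq q\wedge\Gamma(\theta)$ by the remark after
\eqref{eq:super}. Hence
$\xi(q)\leq\int|q\wedge\Gamma||\dot z|\,d\theta=\sum_\kappa\xi_\kappa(q_\kappa)$. If $q$ lies
on the chain, then $q\wedge\Gamma(\theta)$ is itself a maximiser and equality holds.

(iii) Discard the null set where $\Gamma$ is not differentiable, and the at most $2M$ values
where a coordinate leaves $0$ or reaches $\alpha_\kappa$. Near any other $\theta$ the set
$I=\{\kappa:0<\Gamma_\kappa<\alpha_\kappa\}$ and the coordinates outside $I$ are constant, and
$\partial_\kappa\xi(\Gamma)=z$ for $\kappa\in I$. Let
$K:=-(\partial_\kappa\partial_{\kappa'}\xi(\Gamma(\theta)))_{\kappa,\kappa'\in I}$.
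Differentiating at $\theta$ and using $\dot z<0$, we find
\[
K_{\kappa\kappa}\dot\Gamma_\kappa>
\sum_{\kappa'\in I\setminus\{\kappa\}}|K_{\kappa\kappa'}|\dot\Gamma_{\kappa'}\geq0,
\qquad\kappa\in I.
\]
Thus $\dot\Gamma_\kappa>0$ on $I$, and $K\operatorname{diag}(\dot\Gamma)$ is strictly
diagonally dominant. So $K$ is invertible. As $\Gamma$ is continuous at $\theta$, the implicit
function theorem shows that it is $C^1$ near $\theta$.
\end{proof}

By (ii) and Fubini's theorem,
\begin{equation}\label{eq:E}
\cE(\beta)=\sum_\kappa\int_0^{\Gamma_\kappa(\beta)}\frac{2\log2}{\vartheta_\kappa(x)}\,dx
=\int_0^\beta\big(\xi(\Gamma(\beta))-\xi(\Gamma(\theta))\big)d\theta .
\end{equation}

\subsection{The Brownian problem}

We write $\omega_\kappa:=\sqrt{a_\kappa}B_\kappa$ and $W(t):=U(t\one)$, and call $Q$ the
quadratic form in \eqref{eq:U}. Restricting the minimum to two consecutive cubes gives
$\cR_{T+T'}\geq\cR_T+\cR'_{T'}$, with $\cR'$ an independent copy of $\cR$. So the limit
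\eqref{eq:lambda} exists, and
\begin{equation}\label{eq:sup}
\lambda=\sup_T\lambda_T,\qquad\lambda_T:=-T^{-1}\log\E\,e^{-\cR_T}\geq0 .
\end{equation}
In particular $\lambda$ is lower semicontinuous. It is clearly non-increasing in $b$, and
additive over the connected components of the graph
$\{\kappa\kappa':b_{\kappa\kappa'}>0\}$. For $M=1$,
\[
\E\,e^{-\cR_T}=T\int_0^\infty
\E\Big[e^{-\int_0^T(x+W)};\ x+W>0\text{ on }[0,T]\Big]dx .
\]
By the Feynman--Kac formula, $\lambda$ is then the lowest Dirichlet eigenvalue of
$-\frac a2\partial_x^2+x$ on the half-line, namely $\sfc\,a^{1/3}$. Hence in general
\begin{equation}\label{eq:sandwich}
\sfc\,|a|^{1/3}\leq\lambda(a,b)\leq\lambda(a,0)=\sfc\sum_\kappa a_\kappa^{1/3}.
\end{equation}
As $\dot\Gamma$ is integrable with compact support in $(0,\infty)$, this shows
$w(\infty)<\infty$.

The next lemma says that the rate $\lambda$ is achieved by pieces which can be glued together.
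A corner of a box is called \emph{mixed} if it is neither the smallest nor the largest one.

\begin{lemma}\label{lem:block}
Let all the $a_\kappa$ be positive and the graph of $b$ be connected. For every $\eps>0$ there
are $T,r,u>0$ with $r+u\leq(\lambda+\eps)T$ such that each of the two events
\[
E^\pm:=\Big\{U>-\eps\text{ on }[0,T]^M,\ \ U>\eps\text{ at its mixed corners},\ \
\pm W(T)\in(\tfrac\eps4,\eps),\ \int_0^TW<u\Big\}
\]
has probability greater than $e^{-r}$.
\end{lemma}

\begin{proof}
Let $S$ be a large integer. If $K$ is a large constant, at least half of
$\E e^{-\cR_S}=e^{-\lambda S+o(S)}$ comes from paths on $[0,S]$ such that $\cR_S\leq KS$,
$\|\omega\|_\infty\leq KS$, and $W$ oscillates by at most $K$ on each interval of the grid
$S^{-1}\mathbb Z$. For such a path there are grid times $t_1\leq S^{3/4}$ and
$t_2\geq S-S^{3/4}$ at which $W-\min U\leq2KS^{1/4}$. The triple
$(t_1,t_2,\lceil\cR_S\rceil)$ takes polynomially many values. We keep the one which
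contributes most and restrict the path to $[t_1,t_2]$, which can only raise the minimum. This
gives $S'=S-o(S)$, a number $u_0$, and an event $E_0$ for paths on $[0,S']$ such that
$\PP(E_0)e^{-u_0}\geq e^{-\lambda S-o(S)}$ and, on $E_0$,
\[
\cR_{S'}\leq u_0,\qquad\|\omega\|_\infty\leq2KS,\qquad
h_1:=-\min U\leq2KS^{1/4},\qquad h_2:=W(S')-\min U\leq2KS^{1/4}.
\]

Let $D:=S^{2/3}$ and $T:=S'+4D$. We extend a path of $E_0$, called the core, to a path
$\bar\omega$ on $[0,T]$. Each coordinate rises linearly by $h_1/M$ in time $D$, waits for a
time $D$, follows the increments of the core, waits for a time $D$, and falls linearly by
$h_2/M$ in time $D$. The corresponding field $\bar U$ satisfies $\bar U(T\one)=0$ and
$\int_0^T\bar U(t\one)dt\leq u_0+o(S)$.

We claim that $\bar U\geq0$ on $[0,T]^M$. If $\max s-\min s\geq D$, connectedness gives
$Q(s)\geq cD^2$, so $\bar U(s)\geq cS^{4/3}-O(S)$. This covers the mixed corners. Otherwise
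all the $s_\kappa$ lie in one of the intervals $[0,2D]$, $[T-2D,T]$, $[D,T-D]$. In the first
case $\bar\omega_\kappa(s_\kappa)\geq0$, and in the second
$\bar\omega_\kappa(s_\kappa)\geq\bar\omega_\kappa(T)$. In the third we project the $s_\kappa$
on the time interval of the core. This leaves $\bar\omega_\kappa(s_\kappa)$ unchanged and does
not increase $Q$, so $\bar U(s)\geq h_1+\min U=0$.

Finally, modify the last ramp of each coordinate by $\pm\eps/(2M)$. Ask the Brownian
increments over $[0,2D]$ and over $[T-2D,T]$ to follow those of the modified path within
$\eps/(10M)$. The slopes are bounded by $1$, so given the core this has probability at least
$e^{-CD}=e^{-o(S)}$, with $C$ independent of $S$. It implies $E^\pm$ with $u=u_0+o(S)$. We may
take $r=-\log\PP(E_0)+o(S)$, and then $r+u\leq\lambda S+o(S)$.
\end{proof}

\begin{proposition}\label{prop:lambda}
\begin{enumerate}[\rm(i)]
\item $\lambda$ is convex in $b$.
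\item If at least two of the $a_\kappa$ are positive, then $\lambda(a,b)>\sfc|a|^{1/3}$ for
every $b$.
\item If $M\geq2$, all the $a_\kappa$ are positive and the graph of $b'$ is connected, then
$\gamma\mapsto\lambda(a,b+\gamma b')$ is strictly decreasing on $[0,\infty)$, with limit
$\sfc|a|^{1/3}$.
\item If $a_\kappa=a_1>0$ and $\sum_{\kappa'\neq\kappa}b_{\kappa\kappa'}\leq\bar b$ for all
$\kappa$, then $\lambda(a,b)\geq cM$, where $c>0$ depends only on $a_1$ and $\bar b$.
\end{enumerate}
\end{proposition}

In the situation of (iv) the hierarchical value $\sfc(Ma_1)^{1/3}$ is therefore too small by a
factor of order $M^{2/3}$.

\begin{proof}
(i) $\cR_T$ is jointly convex in $(\omega,b)$. Marginals of log-concave functions are
log-concave \cite{Pre}. Approximating $\omega$ by polygonal paths, we see that
$\E e^{-\cR_T}$ is log-concave in $b$.

(ii) Say $0<a_1<|a|$. Then $Z:=\omega_1-(a_1/|a|)W$ is a non-degenerate Brownian motion
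independent of $W$. With $\mathbf e=(1,0,\dots,0)$ and $j$ an integer,
\[
U(j\one+\mathbf e)\leq W(j)\vee W(j+1)+Z(j+1)-Z(j)+Q(\mathbf e).
\]
Let $T$ be an integer and $\cR^W_T:=\int_0^T(W-\min W)$, so that
$\cR_T=\cR_T^W+T(\min W-\min U)$. For $K$ large, at the price of $e^{-(\sfc|a|^{1/3}+1)T}$ in
$\E e^{-\cR_T}$, we may assume that $\cR_T\leq KT$ and that the oscillations of $W$ on the
intervals $[j,j+1]$ sum to at most $KT$. Then $\min U\geq\min W-K$. Also
$W(j)\vee W(j+1)\leq\min W+4K$ for at least $T/2$ values of $j$, which are determined by $W$.
For each of them $Z(j+1)-Z(j)\geq-5K-Q(\mathbf e)$. Given $W$, this has probability at most
$p^{T/2}$ for some $p<1$. Thus
\[
\E e^{-\cR_T}\leq p^{T/2}\,\E e^{-\cR^W_T}+e^{-(\sfc|a|^{1/3}+1)T},
\]
and the claim follows.

(iii) Apply Lemma~\ref{lem:block} to $W$ alone, obtaining $r+u\leq(\sfc|a|^{1/3}+\eps)T$. As
$\gamma\to\infty$, the minimum of $U$ on $[0,T]^M$ tends to that of $W$, and $U\to\infty$ at
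the mixed corners. So for large $\gamma$ the events $E^\pm$ for the $M$ parts, with the same
$T$ and $u$, have probability greater than $e^{-r}$.

Impose one of these events on each of $n$ consecutive time intervals, choosing the signs so
that $|W(kT)|\leq\eps$ for all $k$. This has probability at least $e^{-nr}$. Let $s^{(k)}$ be
the projection of $s\in[0,nT]^M$ on $[kT,(k+1)T]^M$. Since the square is superadditive,
\[
U(s)\geq\sum_k\big(U(s^{(k)})-W(kT)\big).
\]
Assign each coordinate of $s$ to an interval containing it. The intervals preceding all of
these contribute at least $-\eps$ in total. The assigned ones contribute at least $-\eps$
each. For the others, $s^{(k)}$ is a mixed corner or $kT\one$. So $\min U\geq-(M+1)\eps$ and
$\cR_{nT}\leq nu+(M+2)\eps nT$. It follows that $\lambda\leq\sfc|a|^{1/3}+(M+3)\eps$, which
identifies the limit. By (i) and (ii) the function is convex, non-increasing and never equal
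to its limit. Hence it is strictly decreasing.

(iv) On $[0,T]^M$ we have $Q\leq M\bar bT^2$. By scaling,
$\E e^{-\cR_T}\leq\big(e^{\bar bT^3}\E e^{-\sqrt{a_1}T^{3/2}R}\big)^M$, where
$R=\int_0^1(B_1-\min_{[0,1]}B_1)$. The bracket is less than $1$ for small $T$, and we conclude
by \eqref{eq:sup}.
\end{proof}

\section{Proof}

We fix $\beta$, and $\theta_*\in(0,\beta)$ with $\Gamma(\theta_*)=0$. We write
$V(\tau):=\sum_{\ell\leq\tau}v_\ell=N\xi(\tau/N)$ and
$\lambda(\theta):=\lambda(a(\theta),b(\theta))$.

Two standard Gaussian comparisons will be used. If two centred Gaussian fields on a finite set
have constant variances, and covariances $C\leq C'+c$, then Gaussian interpolation gives for
their partition functions
\begin{equation}\label{eq:Kahane}
\E\log\frac Z{\E Z}\geq\E\log\frac{Z'}{\E Z'}-\frac{\beta^2c}2 .
\end{equation}
The Sudakov--Fernique inequality states that if all the increments of one field have variance
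at least as large as those of the other, then its expected maximum is at least as large.

\subsection{A change of measure}

Let $\tau(\theta):=\lfloor N\Gamma(\theta)\rfloor$. To each level $\ell\neq0$ we attach the
tilt $\theta_\ell:=\min\{\theta:\ell\leq\tau(\theta)\}$. For a fixed configuration write
$x_\ell:=\sqrt{v_\ell}J^\ell_{\sigma|\ell}$, and let $\QQ$ be the law under which the $x_\ell$
are independent $\mathcal N(\theta_\ell v_\ell,v_\ell)$. For a set $\mathcal D$ of levels put
\[
L_{\mathcal D}:=\prod_{\ell\in\mathcal D}e^{\theta_\ell x_\ell-\theta_\ell^2v_\ell/2},\qquad
L_\tau:=L_{\{\ell\leq\tau\}},\qquad Y(\tau):=|\tau|\log2-\log L_\tau .
\]
For every non-negative function $\Phi$ of $(x_\ell)_{\ell\leq\tau}$ we have
\begin{equation}\label{eq:manytoone}
\E\sum_{\sigma|\tau}e^{-Y(\tau)}\Phi=\E_\QQ\Phi .
\end{equation}
Moreover $Y(\tau)=g(\tau)+\sum_{\ell\leq\tau}\zeta_\ell$, where
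$\zeta_\ell:=-\theta_\ell(x_\ell-\theta_\ell v_\ell)$ is centred under $\QQ$ and
\[
g(\tau):=|\tau|\log2-\frac12\sum_{\ell\leq\tau}\theta_\ell^2v_\ell
=|\tau|\log2-\int_0^\infty\theta\big(V(\tau)-V(\tau\wedge\tau(\theta))\big)d\theta .
\]
By \eqref{eq:xik},
$\int_0^\infty\theta\big(\xi_\kappa(x)-\xi_\kappa(x\wedge\Gamma_\kappa(\theta))\big)d\theta=x\log2$.
Since $\xi$ is Lipschitz, uniformly in $q$
\begin{equation}\label{eq:G}
g(\lfloor Nq\rfloor)=NG(q)+O(1),\qquad
G(q):=\int_0^\infty\theta\big(\Delta(q)-\Delta(q\wedge\Gamma(\theta))\big)d\theta .
\end{equation}
In particular $g(\tau(\theta))=O(1)$, by Lemma~\ref{lem:chain}(ii).

Let $\theta_*\leq\theta'\leq\theta''\leq\beta$ and
$y(\theta):=Y(\tau(\theta))-Y(\tau(\theta'))$. We sum
$x_\ell=\theta_\ell v_\ell-\zeta_\ell/\theta_\ell$ over $\theta'<\theta_\ell\leq\theta''$,
using \eqref{eq:E} and
$1/\theta_\ell=1/\theta''+\int_{\theta_\ell}^{\theta''}\theta^{-2}d\theta$. With a
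deterministic error, we obtain
\begin{equation}\label{eq:energy}
X_{\tau(\theta'')}-X_{\tau(\theta')}=N\big(\cE(\theta'')-\cE(\theta')\big)
-\frac{y(\theta'')}{\theta''}-\int_{\theta'}^{\theta''}\frac{y(\theta)}{\theta^2}\,d\theta+O(1).
\end{equation}

For a vector $\mathbf t$ we write $\Gamma(\mathbf t):=(\Gamma_\kappa(t_\kappa))_\kappa$ and
$\tau(\mathbf t):=\lfloor N\Gamma(\mathbf t)\rfloor$.

\begin{lemma}\label{lem:local}
Let $\theta_N\to\theta\in\cO$. Under $\QQ$ the field
\[
s\mapsto N^{-1/3}\big[Y(\tau(\theta_N\one+N^{-1/3}s))-Y(\tau(\theta_N))\big]
\]
converges in law, locally uniformly on $[0,\infty)^M$, to $\theta U$, where $U$ has parameters
$a(\theta),b(\theta)$.
\end{lemma}

\begin{proof}
Let all the $t_\kappa$ lie in one interval of $\cO$. In \eqref{eq:G} with
$q=\Gamma(\mathbf t)$ we integrate by parts and use Lemma~\ref{lem:chain}(iii). This gives
\begin{equation}\label{eq:Gt}
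G(\Gamma(\mathbf t))=\sum_\kappa\int_{\min\mathbf t}^{t_\kappa}\frac{t^2}2\,
\dot\Gamma_\kappa(t)\big[\partial_\kappa\xi(\Gamma(t))
-\partial_\kappa\xi(\Gamma(\mathbf t\wedge t\one))\big]dt .
\end{equation}
For $\mathbf t=\theta_N\one+N^{-1/3}s$ the bracket equals
$\sum_{\kappa'\neq\kappa}\partial_\kappa\partial_{\kappa'}\xi(\Gamma(\theta))
\dot\Gamma_{\kappa'}(\theta)(t-t_{\kappa'})_++o(N^{-1/3})$.
Hence $N^{2/3}G(\Gamma(\mathbf t))\to\theta Q(s)$, which settles the mean.

The fluctuation is the sum of the $\zeta_\ell$ with $\ell\leq\tau(\mathbf t)$ and
$\ell\not\leq\tau(\theta_N)$. The levels exceeding $\tau(\theta_N)$ only in the coordinate
$\kappa$ form a Gaussian walk in $s_\kappa$, of variance
$\theta^2N^{2/3}(a_\kappa(\theta)s_\kappa+o(1))$. These $M$ walks are independent. The
remaining levels exceed $\tau(\theta_N)$ in two coordinates. As $\xi\in C^2$, their total
variance is $O(N^{1/3})$ for bounded $s$. Their polynomially many partial sums are therefore
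$O(N^{1/6}\log N)$ with probability tending to one.
\end{proof}

Given levels $\tau^0\leq\dots\leq\tau^n$, the $k$-th \emph{block} is the box
$[\tau^k,\tau^{k+1}]$, and the $k$-th \emph{shell} is the set of $\ell\leq\tau^{k+1}$ with
$\ell\not\leq\tau^k$. On the $k$-th block, $Y_k:=Y-Y(\tau^k)$ depends only on the variables of
the $k$-th shell.

\subsection{Upper bound}

Fix $T$. Take a regular grid $\theta_*=t_0<\dots<t_n=\beta$ of mesh $(T+o(1))N^{-1/3}$, and
let $\tau^k:=\tau(t_k)$, $\tau^{n+1}:=\tau^n$. For $k<n$ define
\[
m_k:=\min_{[\tau^k,\tau^{k+1}]}Y,\qquad
R_k:=t_{k+1}\int_{t_k}^{t_{k+1}}\frac{Y(\tau(\theta))-m_k}{\theta^2}\,d\theta\geq0,\qquad
\rho_k:=-\log\E_\QQ e^{-R_k}\geq0 .
\]
The $R_k$ depend on distinct shells. So $\Sigma_k:=\sum_{j<k}(\rho_j-R_j)$ satisfies
$\E_\QQ e^{\Sigma_k}=1$. By \eqref{eq:manytoone} the variable
\[
\cZ:=\sum_{k=0}^n\ \sum_{\tau\in[\tau^k,\tau^{k+1}]}\ \sum_{\sigma|\tau}e^{\Sigma_k-Y(\tau)}\geq1
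\]
has $\E\cZ\leq N^{O(1)}$. For every configuration and every $k$ we have
$m_k\geq\Sigma_k-\log\cZ$. A summation by parts then gives
\[
\int_{\theta_*}^\beta\frac{Y(\tau(\theta))}{\theta^2}\,d\theta
=\sum_{k<n}\Big[m_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+\frac{R_k}{t_{k+1}}\Big]
\geq\sum_{k<n}\frac{\rho_k}{t_{k+1}}-\frac{\Sigma_n}\beta-\frac{\log\cZ}{\theta_*}.
\]
We insert this in \eqref{eq:energy} and use
$\sum_{\sigma|\tau^n}e^{\Sigma_n-Y(\tau^n)}\leq\cZ$, to get
\[
\log\sum_{\sigma|\tau(\beta)}e^{\beta X_{\tau(\beta)}}
\leq\beta N\cE(\beta)-\beta\sum_{k<n}\frac{\rho_k}{t_{k+1}}
+\Big(1+\frac\beta{\theta_*}\Big)\log\cZ+O(1).
\]
Let $\hat Z$ be the conditional expectation of $Z_N$ given all the $J^\ell$ with
$\ell\leq\tau(\beta)$. Its logarithm is the left side above plus
$N(A(\beta)-\beta\cE(\beta))+O(1)$. Since $\E[Z_N/\hat Z]=1$, we conclude that
\[
\E\Big(\log Z_N-NA(\beta)+\beta\sum_{k<n}\frac{\rho_k}{t_{k+1}}\Big)_+=O(\log N).
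\]

Let $\theta\in\cO\cap(\theta_*,\beta)$ and let $k=k(N)$ be such that $t_k\leq\theta<t_{k+1}$.
For large $N$ every level of the $k$-th block is of the form $\tau(\mathbf t)$ with
$\mathbf t\in[t_k,t_{k+1}]^M$. By Lemma~\ref{lem:local}, $R_k$ converges in law to $\cR_T$, so
$\rho_k\to T\lambda_T(a(\theta),b(\theta))$. Fatou's lemma, applied first as $N\to\infty$ and
then as $T\to\infty$, yields
\begin{equation}\label{eq:upper}
\E\big(\log Z_N-NA(\beta)+\beta w(\beta)N^{1/3}\big)_+=o(N^{1/3}).
\end{equation}

\subsection{Lower bound}

For $\tau'\leq\tau''$, the \emph{subsystem} $[\tau',\tau'']$ consists of the descendants at
level $\tau''$ of one node at level $\tau'$, with energies $X_{\tau''}-X_{\tau'}$. Let
$\sfm(\tau',\tau'')$ be its expected maximum. By choosing the best node at an intermediate
level, we see that
\begin{equation}\label{eq:superadd}
\sfm(\tau',\tau''')\geq\sfm(\tau',\tau'')+\sfm(\tau'',\tau''').
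\end{equation}
The next lemma holds for any model of the form \eqref{eq:H} with at most $M$ parts, at most $N$
spins per part and total variance $O(N)$, and for any choice of the tilts $\theta_\ell$.

\begin{lemma}\label{lem:second}
Fix $\eps>0$ and put $\delta:=\eps N^{1/3}$. Let $\tau'\leq\tau^0\leq\dots\leq\tau^n$ be levels
such that each coordinate is either constant, or strictly increasing with
$\tau^0_\kappa-\tau'_\kappa\geq8M\delta$. Suppose that for each $k<n$ there are two events
$E_k^\pm$, depending on the $k$-th shell, such that $\QQ(E_k^\pm)\geq e^{-r_k}$ with
$r_k\leq\delta/4$, and on which
\begin{equation}\label{eq:blockcond}
Y_k>-\delta\text{ on the $k$-th block},\qquad Y_k>\delta\text{ at its mixed corners},\qquad
\pm Y_k(\tau^{k+1})\in(\tfrac\delta4,\delta).
\end{equation}
Call a configuration \emph{admissible} if $E_k^+\cup E_k^-$ occurs for all $k<n$ and
\[
D_k:=Y(\tau^k)-Y(\tau^0)-\sum_{j<k}r_j\in[-2\delta,2\delta]\qquad\text{for all }k\leq n .
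\]
If admissibility implies $X_{\tau^n}-X_{\tau^0}\geq h_N$, for a deterministic $h_N=O(N)$, then
$\sfm(\tau',\tau^n)\geq h_N-o(1)$.
\end{lemma}

\begin{proof}
We work first in the subsystem $[\tau^0,\tau^n]$. We ignore the constant coordinates, discard
the levels $\ell\leq\tau^0$, and count $|\tau|$ from $\tau^0$, so that $Y(\tau^0)=0$.

Let $E_k$ be $E_k^+$ if $D_k\leq0$ and $E_k^-$ otherwise, and let $p_k\geq e^{-r_k}$ be its
$\QQ$-probability given the previous shells. By induction on $k$, a configuration for which all
the $E_k$ occur is admissible. Put
\[
\Pi:=\prod_{k<n}\frac{1_{E_k}}{p_k},\qquad f:=L_{\tau^n}\Pi,\qquad
\mathcal S:=2^{-|\tau^n|}\sum_{\sigma|\tau^n}f .
\]
The partial products of $\Pi$ form a $\QQ$-martingale, so $\E\mathcal S=1$. Two configurations
whose common prefixes have lengths $\tau$ share exactly the variables with $\ell\leq\tau$,
which generate a $\sigma$-field $\mathcal F_\tau$. Hence
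\begin{equation}\label{eq:2nd}
\E\mathcal S^2\leq\sum_{\tau\in[\tau^0,\tau^n]}2^{-|\tau|}\,\E\big[f\,\E(f|\mathcal F_\tau)\big]
=\sum_\tau\E_\QQ\big[\Pi\,e^{-Y(\tau)}\,\E_\QQ(\Pi|\mathcal F_\tau)\big].
\end{equation}

Fix $\tau$. For each $\kappa$ choose $k_\kappa<n$ with
$\tau^{k_\kappa}_\kappa\leq\tau_\kappa\leq\tau_\kappa^{k_\kappa+1}$. Let $k_-$ and $k_+$ be the
smallest and the largest of these indices, and $m:=k_+-k_-+1$. Since $\tau\leq\tau^{k_++1}$,
\begin{equation}\label{eq:a}
\E_\QQ(\Pi|\mathcal F_\tau)\leq\exp\sum_{k\leq k_+}r_k .
\end{equation}
Let $\tau^{(k)}:=(\tau\vee\tau^k)\wedge\tau^{k+1}$ be the projection of $\tau$ on the $k$-th
block. A level of the $k$-th shell which is below $\tau$ is also below $\tau^{(k)}$. Let
$\mathcal D$ be the set of levels which, for some $k$, belong to the $k$-th shell and are below
$\tau^{(k)}$ but not below $\tau$. Since $|\tau|=\sum_k(|\tau^{(k)}|-|\tau^k|)$, we have the
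identity
\[
e^{-Y(\tau)}=L_{\mathcal D}^{-1}\exp\Big(-\sum_kY_k(\tau^{(k)})\Big).
\]
For $k<k_-$ we have $\tau^{(k)}=\tau^{k+1}$, and for $k>k_+$ we have $\tau^{(k)}=\tau^k$. For
all but at most $M$ of the remaining $m$ indices, $\tau^{(k)}$ is a mixed corner. So on
$\{\Pi>0\}$
\begin{equation}\label{eq:b}
\sum_kY_k(\tau^{(k)})\geq\sum_{k<k_-}r_k-2\delta+(m-2M)\delta .
\end{equation}
The set $\mathcal D$ lies in the shells $k_-,\dots,k_+$, and $\E_\QQ L_{\mathcal D}^{-1}=1$.
Integrating out the later shells, and bounding the factors $k_-,\dots,k_+$ of $\Pi$ by
$e^{r_k}$, we get
\begin{equation}\label{eq:c}
\E_\QQ\big[\Pi L_{\mathcal D}^{-1}\big]\leq\exp\sum_{k=k_-}^{k_+}r_k .
\end{equation}
By \eqref{eq:a}--\eqref{eq:c} each term of \eqref{eq:2nd} is at most
\[
\exp\Big(2\sum_{k=k_-}^{k_+}r_k-m\delta+(2M+2)\delta\Big)\leq e^{4M\delta}.
\]
Thus an admissible configuration exists with probability at least $(N+1)^{-M}e^{-4M\delta}$.

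In the subsystem $[\tau',\tau^n]$ we can choose at least $2^{8M\delta}$ nodes at level $\tau^0$
which differ pairwise in every non-constant part. The subsystems below them are independent.
For large $N$, one of them contains an admissible configuration with probability at least
$1-\exp(-e^\delta)$. By the Cauchy--Schwarz inequality, the largest of their maxima has mean at
least $h_N-o(1)$. The node attaining it is independent of the variables with
$\ell\leq\tau^0$, so its energy $X_{\tau^0}-X_{\tau'}$ has mean zero.
\end{proof}

We apply this twice: first on the regular part of the chain, then, more crudely, on the rest.

\begin{lemma}\label{lem:good}
If $[\theta',\theta'']\subset\cO\cap[\theta_*,\beta]$, then
\[
\sfm(\tau(\theta'),\tau(\theta''))\geq N\big(\cE(\theta'')-\cE(\theta')\big)
-N^{1/3}\int_{\theta'}^{\theta''}\lambda(\theta)\frac{d\theta}\theta-o(N^{1/3}).
\]
\end{lemma}

\begin{proof}
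Only the active parts move. If two parts are not coupled, then $v_\ell=0$ whenever both
coordinates of $\ell$ are non-zero. So the subsystem and the increments of $Y$ are sums of
independent contributions from the connected components of the active parts, and $\lambda$ is
additive over these. By \eqref{eq:Gt}, $G(\Gamma(\mathbf t))=0$ if $\mathbf t$ is constant on
each component. Hence \eqref{eq:energy} and Lemma~\ref{lem:local} hold for each component
separately, and we may assume that there is exactly one.

Fix $\eps>0$ and $\delta=\eps N^{1/3}$. For each $\bar\theta\in[\theta',\theta'']$,
Lemma~\ref{lem:block} with $\eps/\bar\theta$ in place of $\eps$ provides $T,r,u$. For a block
$[\tau(t_k),\tau(t_{k+1})]$, let $E_k^\pm$ be the event that \eqref{eq:blockcond} holds and
\[
t_{k+1}\int_{t_k}^{t_{k+1}}Y_k(\tau(\theta))\,\theta^{-2}d\theta<u .
\]
These are open conditions. By Lemma~\ref{lem:local} there is a neighbourhood of $\bar\theta$
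such that $\QQ(E_k^\pm)\geq e^{-r}$ whenever $N$ is large, $t_k$ lies in the neighbourhood and
$N^{1/3}(t_{k+1}-t_k)$ is close to $T$. By lower semicontinuity we may also ask that
$\lambda\geq\lambda(\bar\theta)-\eps$ there. By compactness, $[\theta',\theta'']$ splits into
finitely many intervals, each contained in one such neighbourhood.

Let $t_0:=\theta'+K\eps N^{-2/3}$. Here $K$ depends only on $[\theta',\theta'']$, and is so
large that each active part has at least $8M\delta$ levels between $\tau(\theta')$ and
$\tau(t_0)$. We start the first interval at $t_0$, and cut each interval into equal pieces of
length $(T+o(1))N^{-1/3}$, with its own $T$. This gives $t_0<\dots<t_n=\theta''$ and numbers
$r_k,u_k$, which take finitely many values. Lemma~\ref{lem:second} applies with
$\tau'=\tau(\theta')$ and $\tau^k=\tau(t_k)$. For an admissible configuration, and
$y(\theta)=Y(\tau(\theta))-Y(\tau^0)$, a summation by parts gives
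\[
\frac{y(t_n)}{t_n}+\int_{t_0}^{t_n}\frac{y(\theta)}{\theta^2}\,d\theta
\leq\sum_{k<n}\frac{r_k+u_k}{t_{k+1}}+\frac{2\delta}{t_0}
\leq N^{1/3}\Big(\int_{\theta'}^{\theta''}\lambda(\theta)\frac{d\theta}\theta+C\eps+o(1)\Big).
\]
Also $N(\cE(t_0)-\cE(\theta'))\leq C\eps N^{1/3}$, where $C$ does not depend on $\eps$. We
conclude by \eqref{eq:energy} and Lemma~\ref{lem:second}, letting $\eps\to0$ after
$N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:bad}
There is a constant $C$, depending only on $\theta_*$ and $M$, such that for every $h>0$ the
following hold.
\begin{enumerate}[\rm(i)]
\item Consider a single binary tree with $n=xN+O(1)\leq N$ levels of variances $z(\theta_j)$,
where $\theta_*\leq\theta'\leq\theta_1\leq\dots\leq\theta_n\leq\theta''$. Its expected maximum
is at least
\[
\sum_{j}\frac{2\log2}{\theta_j}-C\Big(\frac x{h^2}+h(\theta''-\theta')\Big)N^{1/3}-o(N^{1/3}).
\]
\item For any $\theta_*\leq\theta'<\theta''$,
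\[
\sfm(\tau(\theta'),\tau(\theta''))\geq N\big(\cE(\theta'')-\cE(\theta')\big)
-C\Big(\frac{|\Gamma(\theta'')|-|\Gamma(\theta')|}{h^2}+h(\theta''-\theta')\Big)N^{1/3}
-o(N^{1/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $x>0$. Fix $\eps\in(0,h)$, let $\delta=\eps N^{1/3}$, and set aside the first
$\lceil8M\delta\rceil$ levels, which contribute $O(\delta)$ to the sum. On the others we use
the tilts $\theta_j$. Then under $\QQ$ the process $Y$, started at $0$, is a centred Gaussian
walk with step variance $2\log2$.

Cut these levels into blocks of length $(T+o(1))N^{2/3}$. Let $E^\pm_k$ be the event that
\eqref{eq:blockcond} holds and $Y_k<hN^{1/3}$ on the block. A Brownian motion of variance
$2\log2$ survives in $(-\eps,h)$, ending in any given subinterval, at an exponential rate less
than $\pi^2\log2/h^2<7/h^2$. So for $T$ large we can take $r_k=7T/h^2$. The energy is
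$\sum_j2\log2/\theta_j-\sum_j\zeta_j/\theta_j$. For an admissible configuration, summation by
parts gives
\[
\sum_j\frac{\zeta_j}{\theta_j}\leq\frac1{\theta'}\Big(\sum_kr_k+2\delta\Big)
+hN^{1/3}\Big(\frac1{\theta'}-\frac1{\theta''}\Big),
\]
and $\sum_kr_k=(7x/h^2+o(1))N^{1/3}$. Apply Lemma~\ref{lem:second} and let $\eps\to0$.

(ii) We compare the subsystem with independent trees; a similar comparison is used for balanced
spin glasses in \cite{BS}. Let $\tau''=\tau(\theta'')$. Half the variance of the increment
between two configurations with common prefixes $\tau$ is, by Lemma~\ref{lem:chain}(ii),
\[
V(\tau'')-V(\tau)\geq\Big(N\sum_\kappa
\big(\xi_\kappa(\tau''_\kappa/N)-\xi_\kappa(\tau_\kappa/N)\big)-O(1)\Big)_+ .
\]
Take $M$ independent trees in which level $j\in(\tau_\kappa(\theta'),\tau''_\kappa]$ of the
$\kappa$-th tree has variance $N\int_{(j-1)/N}^{j/N}z(\vartheta_\kappa)$. These variances are
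bounded below. So after we delete a bounded number of final levels from each tree, the
Sudakov--Fernique inequality bounds $\sfm$ from below by the sum of their expected maxima.

Delete also the first level of each tree. The remaining variances are of the form
$z(\theta_j)$, with $\theta_j$ non-decreasing in $[\theta',\theta'']$. By Jensen's inequality
$1/\theta_j\geq N\int_{(j-1)/N}^{j/N}1/\vartheta_\kappa$. The claim follows from (i) and
\eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH1}]
Given $\eta>0$, choose finitely many disjoint compact intervals in
$\cO\cap[\theta_*,\beta]$ whose complement in $[\theta_*,\beta]$ has length at most $\eta$. Use
Lemma~\ref{lem:good} on them, and Lemma~\ref{lem:bad}(ii) with $h=\eta^{-1/3}$ on the
complementary intervals. The latter lose at most $2C\eta^{2/3}N^{1/3}+o(N^{1/3})$ in total. By
\eqref{eq:superadd}, and since $\eta$ is arbitrary,
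\begin{equation}\label{eq:lowermax}
\sfm(0,\tau(\beta))\geq N\cE(\beta)-w(\beta)N^{1/3}-o(N^{1/3}).
\end{equation}

Let $\tilde Z$ be the partition function of the subsystem between $\tau(\beta)$ and the last
level. Keeping only the descendants of the best node at level $\tau(\beta)$ gives
\[
\E\log Z_N\geq\beta\,\sfm(0,\tau(\beta))+\E\log\tilde Z .
\]
By the definition of $\Gamma(\beta)$, the covariance of this subsystem satisfies
$V(\tau)-V(\tau(\beta))\leq z(\beta)(|\tau|-|\tau(\beta)|)+O(1)$. We use \eqref{eq:Kahane} to
compare it with $M$ independent trees with all variances equal to $z(\beta)$. If these have $n$
levels in total, then $\log\E Z'=2n\log2$. On the other hand Lemma~\ref{lem:bad}(i), with
$\theta'=\theta''=\beta$ and $h\to\infty$, gives $\E\log Z'\geq2n\log2-o(N^{1/3})$. Hence
\[
\E\log\tilde Z\geq\log\E\tilde Z-o(N^{1/3})=N\big(A(\beta)-\beta\cE(\beta)\big)-o(N^{1/3}).
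\]
So $\E\log Z_N\geq NA(\beta)-\beta w(\beta)N^{1/3}-o(N^{1/3})$. Together with \eqref{eq:upper}
this proves the convergence of the free energy in $L^1$.

For the ground state, take $\beta$ so large that $\Gamma(\beta)=\alpha$. Then
$A(\beta)=\beta\cE(\infty)$ and $w(\beta)=w(\infty)$. The claim follows from
\eqref{eq:lowermax}, \eqref{eq:upper} and $\max(-H_N)\leq\beta^{-1}\log Z_N$.
\end{proof}

\subsection{Hierarchical models and overlaps}

\begin{proof}[Proof of Theorem~\ref{TH2}]
Put $\bar w(\beta):=\sfc\int_0^\beta|a(\theta)|^{1/3}d\theta/\theta$. In view of
Theorem~\ref{TH1}, \eqref{eq:sandwich} and Proposition~\ref{prop:lambda}(ii), it suffices to
show that
\[
\min_\cC\E\log Z_N^\cC=NA(\beta)-\beta\bar w(\beta)N^{1/3}+o(N^{1/3}).
\]
For the upper bound take $\cC=\{\tau(\theta):\theta>0\}$. Along $\cC$, the process $Y$ of a
fixed configuration has the same law in the GREM as in our model. The proof of
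\eqref{eq:upper} applies with $\tau$ restricted to $\cC$ in the definitions of $m_k$ and $\cZ$.
Then $R_k$ converges in law to $\cR_T^W$, whose rate is $\sfc|a|^{1/3}$.

For the lower bound let
$\bar\xi(x):=\int_0^\infty(x\wedge|\Gamma(\theta)|)|\dot z(\theta)|d\theta$ for $x\in[0,1]$. By
Lemma~\ref{lem:chain}(ii), $\xi(q)\leq\bar\xi(|q|)$ with equality at $q=\alpha$. The GREM along
any chain can be realised on one binary tree of depth $\sum_\kappa N_\kappa=N-O(1)$, where its
covariance at depth $j$ is at most $N\bar\xi(j/N)$. So \eqref{eq:Kahane} gives
$\E\log Z^\cC_N\geq\E\log\bar Z_N-O(1)$ uniformly in $\cC$, where $\bar Z_N$ refers to the
one-part model with covariance $\bar\xi$.

The concave function $\bar\xi$ need not be $C^2$. But it is Lipschitz, its optimal chain is
$|\Gamma|$, and the conclusions of Lemma~\ref{lem:chain} hold for it with the same $\cO$ and
with $\Delta\equiv0$. Hence $G\equiv0$, and Lemma~\ref{lem:local} holds with a single Brownian
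motion of variance $|a(\theta)|$. The proof of Theorem~\ref{TH1} uses (H) only through these
facts. It therefore gives
$\E\log\bar Z_N=NA(\beta)-\beta\bar w(\beta)N^{1/3}+o(N^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH3}]
We have
$-\psi=2\sum_{\kappa<\kappa'}\varphi_\kappa\varphi_{\kappa'}-(M-1)\sum_\kappa\varphi_\kappa^2$.
The first sum is a distribution function with positive mixed derivatives. For small $\gamma$
the second is absorbed by the part of $\nu$ on the coordinate axes, whose density is bounded
below by (H). So $\xi-\gamma\psi$ satisfies (H) for $\gamma\leq\gamma_0$.

Since $\psi\geq0$ and $\psi$ vanishes on $\Gamma$, the optimal chain does not depend on
$\gamma$. Neither do $A(\beta)$ and $a(\theta)$, while $b$ becomes $b+\gamma b'$ with
\[
b'_{\kappa\kappa'}=\frac\theta2\,\varphi'_\kappa(\Gamma_\kappa)
\varphi'_{\kappa'}(\Gamma_{\kappa'})\,\dot\Gamma_\kappa\dot\Gamma_{\kappa'} .
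\]
As $\psi(N_1/N,\dots,N_M/N)=O(N^{-2})$, Gaussian integration by parts gives
\[
\partial_\gamma\E\log Z_N=\frac{\beta^2N}2\Big(\E\langle\psi\rangle_\gamma+O(N^{-2})\Big).
\]
We integrate over $[\gamma_1,\gamma_2]$ and apply Theorem~\ref{TH1} at the two endpoints. The
terms of order $N$ cancel, and we obtain the stated limit.

Finally, $\varphi_\kappa(\Gamma_\kappa)$ does not depend on $\kappa$. So wherever
$\dot\Gamma\neq0$ on $\cO$, all the parts are active and all the $b'_{\kappa\kappa'}$ are
positive. Strict positivity of the limit then follows from
Proposition~\ref{prop:lambda}(iii).
\end{proof}

\end{document}
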